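# Generalized Cross-Validation for Wavelet Shrinkage in Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Huang and Lin (2003) studied the efficiency of generalized cross-validation (GCV) for one threshold of the BLUPWAVE rule in an orthonormal basis. This article treats BLUPWAVE and soft thresholding in redundant frames, with $q$ thresholds and $n$ observations in Gaussian white noise of unknown variance $\sigma^2$. We prove oracle inequalities for the error of the reconstructed signal, when the search is limited to fits whose degrees of freedom are at most a fixed fraction of $n$. For polynomially bounded signal to noise ratios, the selected thresholds are asymptotically as good as the best ones for the observed sample whenever the optimal total risk is large compared with $\sigma^2q\log n$ and small compared with $\sigma^2n$. The order $q\log n$ cannot be lowered for $2\le q\le n^{1/4}$. For Rice's form of the GCV score, the result holds in every tight frame, whatever its size and coherence. For the ordinary score it holds, with a small enough fraction, under a trace condition that translation invariant wavelet transforms satisfy. Consequently, GCV selection of the thresholds, the primary resolution level and the wavelet in periodic cycle spinning is almost surely efficient for every Riemann integrable signal, provided that the list of wavelets is finite and the primary resolution space has dimension at least $\log^3n$.

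**Key words and phrases.** BLUPWAVE, Brascamp-Lieb inequality, cycle spinning, generalized cross-validation, oracle inequality, reverse Poincaré inequality, tight frame.

## 1. Introduction

Wavelet denoising is usually analyzed in an orthonormal basis, but it is often carried out in a redundant system. The main example is the cycle spinning of Coifman and Donoho (1995), which averages a thresholding estimator over all shifts of the basis. Unions of bases and tight frames on graphs are other examples. We consider two rules for shrinking a coefficient $d$ with a threshold $\delta$:

$$\text{Soft thresholding: }\ \Delta^S(d,\delta)=\operatorname{sign}(d)\,(|d|-\delta)_+,$$

$$\text{BLUPWAVE: }\ \Delta^D(d,\delta)=(d-\delta^2/d)\,I(|d|>\delta).$$

Huang and Lu (2000) derived the second rule from best linear unbiased prediction in a nonparametric mixed-effects model. It is also the nonnegative garrote (Breiman, 1995; Gao, 1998).

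GCV was introduced by Craven and Wahba (1979), and Li (1986, 1987) proved its efficiency for linear estimators. Jansen, Malfait and Bultheel (1997) and Jansen (2015) studied it for thresholding. Lu, Huang and Lin (2003) gave an efficiency theorem for BLUPWAVE with one threshold in an orthonormal basis, under smoothness and rate conditions. They also used GCV, with support from simulations, to choose level dependent thresholds, the primary resolution level and the wavelet.

For orthonormal bases and known variance, Donoho and Johnstone (1995) and Cai and Zhou (2009) obtained oracle inequalities based on Stein's (1981) unbiased risk estimate (SURE). Their remainders in total squared error are of order at least $\sqrt n$, and a pretest handles sparse signals. Jiang and Zhang (2013) obtained efficiency for sparse signals with thresholds based on the false discovery rate.

Risk estimates are also used to tune redundant transforms (Jansen and Bultheel, 1999; Blu and Luisier, 2007; Raphan and Simoncelli, 2008; de Loynes, Navarro and Olivier, 2021). We know of no efficiency theorem in that setting. The coefficients are dependent, and their errors partly cancel when the signal is reconstructed. The coefficient error is therefore only an upper bound for the loss. The closest general result is that of Bellec and Zhang (2021). They express the variance of SURE through $E\operatorname{tr}J^2$, where $J$ is the Jacobian of the estimator, and derive oracle inequalities for finite lists of Lipschitz estimators. In general $E\operatorname{tr}J^2$ can be much larger than the risk. Barnhard (2026) treats continuous families under envelope conditions.

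In this article we show that thresholds can be selected efficiently in an arbitrary tight frame, under a lower bound on the optimal risk that is already needed in an orthonormal basis. Two facts lie behind this. First, thresholding in any tight frame obeys a reverse Poincaré inequality: up to a logarithmic factor and an additive constant, $E\operatorname{tr}J^2$ is at most the variance of the reconstructed signal. Second, increments of the Jacobian along the threshold path are controlled by a random measure with Poisson tails. Neither fact depends on the number of frame vectors or on their correlations.

## 2. BLUPWAVE in a tight frame

The observations are

$$y=f+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\quad n\ge3. \tag{1}$$

The vector $f$ is fixed and arbitrary. In a mixed-effects model, the results apply conditionally on the random effects.

A *subband* is a nonempty finite family of unit vectors $\psi_i\in\mathbb R^n$, called atoms, with weights $\omega_i>0$. There are $q$ subbands, with disjoint index sets $\mathcal I_1,\dots,\mathcal I_q$, and each satisfies

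$$S_\ell=\sum_{i\in\mathcal I_\ell}\omega_i\psi_i\psi_i'\preceq I_n .$$

Subband $\ell$ has a rule $\Delta_\ell\in\{\Delta^S,\Delta^D\}$ and a threshold $\delta_\ell\in[0,\infty]$. It is *in use* if $\delta_\ell<\infty$. The vector $\delta=(\delta_1,\dots,\delta_q)$ is *admissible* if $\sum_{\ell\text{ in use}}S_\ell\preceq I_n$. With $w_i=\psi_i'y$, the estimator and its divergence are

$$\hat f_\delta=\sum_{\ell=1}^q\sum_{i\in\mathcal I_\ell}\omega_i\,\Delta_\ell(w_i,\delta_\ell)\,\psi_i,\qquad
df(\delta)=\sum_{\ell=1}^q\sum_{i\in\mathcal I_\ell}\omega_i\,\dot\Delta_\ell(w_i,\delta_\ell), \tag{2}$$

where $\dot\Delta^S(d,\delta)=I(|d|>\delta)$ and $\dot\Delta^D(d,\delta)=(1+\delta^2/d^2)I(|d|>\delta)$.

A normalized tight frame is the case $\sum_\ell S_\ell=I_n$, and then every $\delta$ is admissible. A zero threshold keeps a subband unchanged, as is done for scaling coefficients. To choose among several frames, we list all their subbands and give infinite thresholds to those of the rejected frames.

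## 3. The generalized cross-validation method

**3.1. GCV for the reconstructed signal.** Let $\mathcal D\subset[0,\infty]^q$ be a nonempty closed set of admissible vectors. Define

$$L(\delta)=\|\hat f_\delta-f\|^2,\qquad R(\delta)=EL(\delta),\qquad L^*=\min_{\mathcal D}L,\qquad R^*=\min_{\mathcal D}R.$$

These are total errors, not divided by $n$. We use the scores

$$GCV(\delta)=\frac{\|y-\hat f_\delta\|^2/n}{\{1-df(\delta)/n\}^2},\qquad
GCV^\circ(\delta)=\frac{\|y-\hat f_\delta\|^2/n}{1-2\,df(\delta)/n}.$$

The second is the form proposed by Rice (1984). Let $\hat\delta$ minimize $GCV$ over $\{\delta\in\mathcal D:df(\delta)\le\kappa n\}$, where $0<\kappa\le1/2$. Let $\hat\delta^\circ$ minimize $GCV^\circ$ over $\{\delta\in\mathcal D:df(\delta)\le n/4\}$. Since $df$ is lower semicontinuous, minimizers exist whenever these sets are nonempty. Section 4.2 shows why a bound on $df$ is needed.

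In asymptotic statements, $f$, $\sigma$, $q$, the atoms and $\mathcal D$ may depend on $n$.

**Assumption 1** *For some fixed $a$, $\|f\|/\sigma\le n^a$.*

**Assumption 2** *As $n\to\infty$, $R^*/(\sigma^2q\log n)\to\infty$ and $R^*/(\sigma^2n)\to0$.*

**Assumption 3** *There is a constant $K\ge1$ such that, for every $\delta\in\mathcal D$ and every sum $M=\sum\omega_i\psi_i\psi_i'$ over a subset of the atoms in use,*

$$\operatorname{tr}M\le K\{1+n^{1/3}(\operatorname{tr}M^2)^{2/3}\}.$$

Assumption 3 is needed only for the ordinary score. That score does not change when the residual map is multiplied by a nonzero constant, so it cannot detect a fit that retains a fixed fraction of all the noise. The assumption prevents a set of atoms of small total weight from acting in this way. It holds when all weights are at least $1/K$, since then $\operatorname{tr}M\le K\operatorname{tr}M^2$ and $\operatorname{tr}M^2\le n$. Section 3.3 verifies it for cycle spinning, where the weights can be as small as $1/n$.

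For $0<\alpha\le1$ and $x\ge1$, put

$$\nu=\log\Big(n+\frac{\|f\|^2}{\sigma^2}\Big),\qquad H=\frac{q\,\nu\,x^2}{\alpha},\qquad r^*=\frac{R^*}{n\sigma^2}.$$

The letters $c$ and $C$ denote positive absolute constants, and $C_K$ depends only on $K$. Their values may change from line to line.

**Theorem 1 (GCV Theorem)**

*(a) If $r^*+H/n\le c$, then with probability at least $1-e^{-x}$ the minimizer $\hat\delta^\circ$ exists and*

$$L(\hat\delta^\circ)\le\{1+\alpha+C(r^*)^{1/2}\}\,L^*+C\sigma^2H .$$

*(b) Under Assumption 3 there is $\kappa_0>0$, depending only on $K$, with the following property. If $\kappa\le\kappa_0$ and $r^*+H/n\le c\kappa^2$, then with probability at least $1-e^{-x}$ the minimizer $\hat\delta$ exists and*

$$L(\hat\delta)\le\{1+\alpha+C_K(r^*)^{1/5}\}\,L^*+C_K\sigma^2H .$$

*(c) Under Assumptions 1 and 2, $L(\hat\delta^\circ)/L^*\to1$ in probability. Under Assumptions 1-3, with $\kappa\le\kappa_0$ fixed, $L(\hat\delta)/L^*\to1$ in probability. In either case the convergence is almost sure if, in addition, $n$ runs through powers of two and $R^*/\{\sigma^2q\log n\,(\log\log n)^2\}\to\infty$.*

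The second theorem concerns $SURE(\delta)=\|y-\hat f_\delta\|^2+2\sigma^2df(\delta)-n\sigma^2$. It needs none of Assumptions 1-3 and no bound on $df$.

**Theorem 2** *With probability at least $1-e^{-x}$, all admissible $\delta$ satisfy*

$$\big|SURE(\delta)-L(\delta)-(\|\epsilon\|^2-n\sigma^2)\big|+|L(\delta)-R(\delta)|\le\alpha R(\delta)+C\sigma^2H,$$

*and every minimizer of $SURE$ over $\mathcal D$ has loss at most $(1+\alpha)L^*+C\sigma^2H$.*

**3.2. Proofs of the two theorems.** By scaling we take $\sigma=1$. Failure probabilities $Ce^{-x}$ and factors $C\alpha$ suffice, since replacing $x$ by $x+\log C$ and $\alpha$ by $\alpha/C$ changes $H$ only by a constant factor. We use three known facts about the standard Gaussian vector $\epsilon$.

(G1) If $h:\mathbb R^n\to\mathbb R$ is $b$-Lipschitz, then $P\{h-Eh>b\sqrt{2x}\}\le e^{-x}$ and $\operatorname{Var}h\le E\|\nabla h\|^2$. Also, $|\|\epsilon\|^2-n|\le2\sqrt{nx}+2x$ with probability at least $1-2e^{-x}$ (Boucheron, Lugosi and Massart, 2013).

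(G2) Let $\epsilon_t=t\epsilon+\sqrt{1-t^2}\,\tilde\epsilon$, where $\tilde\epsilon$ is an independent copy of $\epsilon$. If $U:\mathbb R^n\to\mathbb R^n$ is Lipschitz with symmetric Jacobian $J$, then

$$E\|U-EU\|^2=\int_0^1E\operatorname{tr}\{J(\epsilon)J(\epsilon_t)\}\,dt$$

(Houdré, Pérez-Abreu and Surgailis, 1998).

(G3) Let $P_k$ be finitely many orthogonal projections and let $c_k>0$ satisfy $\sum c_kP_k\preceq I_n$. Then, for nonnegative functions $g_k$,

$$E\prod_k g_k(P_k\epsilon)^{c_k}\le\prod_k\{Eg_k(P_k\epsilon)\}^{c_k}.$$

This is the geometric Brascamp-Lieb inequality (Ball, 1989; Barthe, 1998). It is usually stated for $\sum c_kP_k=I_n$, and the present form follows by adding rank one projections with $g_k=1$. In particular, if each event $\mathcal E_k$ depends only on $P_k\epsilon$, then $N=\sum c_kI(\mathcal E_k)$ satisfies

$$Ee^{sN}\le\exp\{(e^s-1)EN\}\quad(s\ge0),\qquad P\{N>2EN+x\}\le e^{-x}. \tag{3}$$

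The quantity to be controlled is

$$X(\delta)=\epsilon'(\hat f_\delta-f)-df(\delta).$$

Let $F_\delta$ be the estimator (2) with the soft rule in every subband. Let $J_\delta$ be its Jacobian and $V(\delta)=E\|F_\delta-EF_\delta\|^2$. Write $V_\ell(\lambda)$ for $V(\delta)$ when $\delta_\ell=\lambda$ and no other subband is in use. For admissible $\delta$ we have $0\preceq J_\delta\preceq I_n$, and the Jacobian of $\hat f_\delta$ lies between $J_\delta$ and $2J_\delta$.

It is convenient to replace each atom $\psi$ in use by the two *signed atoms* $\pm\psi$, both with the weight of $\psi$. Denote the signed atoms by $\phi_i$, and put

$$u_i=\phi_i'y,\qquad z_i=\phi_i'\epsilon,\qquad \rho_{ij}=\phi_i'\phi_j.$$

If $\ell(i)$ is the subband of $\phi_i$, then

$$F_\delta=\sum_i\omega_i(u_i-\delta_{\ell(i)})_+\phi_i,\qquad
\sum_i\omega_i\phi_i\phi_i'\preceq2I_n,\qquad \sum_{i,j}\omega_i\omega_j\rho_{ij}^2\le4n. \tag{4}$$

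We also need a grid. Given $x\ge1$, let

$$B=\lceil\|f\|+3nx\rceil,\qquad \mathcal G=\{0,1/n,2/n,\dots,B\},\qquad \Omega=\{\|\epsilon\|\le3x\sqrt n\}.$$

Then $\log|\mathcal G|\le C\nu x$ and $P(\Omega)\ge1-e^{-x}$. On $\Omega$, all $|w_i|\le B$. For admissible $\delta$, obtain $\bar\delta$ by rounding each $\delta_\ell\le B$ down to $\mathcal G$ and replacing each $\delta_\ell>B$ by $\infty$. The vector $\bar\delta$ is admissible, and

$$\|\hat f_\delta-\hat f_{\bar\delta}\|^2\le4/n\ \text{ on }\Omega,\qquad E\|\hat f_\delta-\hat f_{\bar\delta}\|^2\le4/n. \tag{5}$$

To see this, note that the atoms in use satisfy $\|\sum\omega_ib_i\psi_i\|^2\le\sum\omega_ib_i^2$ and $\sum\omega_i\le n$. Both rules are 2-Lipschitz in the threshold. A coefficient shrunk with a threshold above $B$ vanishes on $\Omega$, and its second moment is at most $4E(|Z|-3n)_+^2\le4/n^2$, where $Z\sim N(0,1)$. The same argument applies to $F_\delta$. It also shows that changing finite thresholds by at most $1/n$ moves the estimator by at most $2/\sqrt n$, for every $y$.

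**Lemma 1 (Reverse Poincaré inequality)** *For every admissible $\delta$ and every $\Lambda\ge1$,*

$$\sum_\ell V_\ell(\delta_\ell)\le V(\delta)\le R(\delta),\qquad
E\operatorname{tr}J_\delta^2\le7\Lambda^2V(\delta)+4ne^{-\Lambda^2/2}.$$

Proof: The trace of a product of two positive semidefinite matrices is nonnegative and is nondecreasing in each factor. The matrix $J_\delta$ is the sum of the positive semidefinite Jacobians of the subbands, and it is dominated by the Jacobian of $\hat f_\delta$. The first two inequalities therefore follow from (G2).

Suppose that $z>a$, $a\le\Lambda$ and $1-\Lambda^{-2}\le t\le1$. Then

$$P\{tz+\sqrt{1-t^2}\,Z>a\}\ge P\Big\{Z>a\sqrt{\tfrac{1-t}{1+t}}\Big\}\ge P\{Z>1\}\ge\frac17. \tag{6}$$

Put $a_i=\delta_{\ell(i)}-\phi_i'f$. By (4),

$$E\operatorname{tr}\{J_\delta(\epsilon)J_\delta(\epsilon_t)\}=\sum_{i,j}\omega_i\omega_j\rho_{ij}^2\,P\{z_i>a_i,\ \phi_j'\epsilon_t>a_j\}.$$

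Every term is nonnegative, and the sum at $t=1$ is $E\operatorname{tr}J_\delta^2$. At $t=1$, the terms with $a_j>\Lambda$ add up to at most $4ne^{-\Lambda^2/2}$. Condition on $\epsilon$ and apply (6). Each remaining term is then at least one seventh of its value at $t=1$, for all $t\in[1-\Lambda^{-2},1]$. Integrating over this interval and using (G2) proves the last inequality. □

In Lemmas 2-4 we fix one subband $\ell$, let sums run over its signed atoms, and take $\Lambda^2=2\log n$. We write $F_\lambda$ for its soft estimator at threshold $\lambda$. For $A=(a,b]$ with $0\le a\le b\le\infty$, define

$$F_A=F_a-F_b,\qquad J_A=\sum_i\omega_iI(u_i\in A)\phi_i\phi_i',\qquad D(A)=\epsilon'(F_A-EF_A)-\operatorname{tr}J_A.$$

The matrix $J_A$ is the Jacobian of $F_A$. It satisfies $0\preceq J_A\preceq I_n$, because at most one of two opposite atoms has a positive coefficient. The function $D$ is additive over intervals. We abbreviate $D((\lambda,\infty])$ to $D(\lambda)$.

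**Lemma 2** *There is a random measure $N$ on the line whose mean $\bar N=EN$ has no point masses and has total mass at most $n$, such that*

*(i) $\operatorname{tr}J_A^2\le16\Lambda^2N(A)$ for every interval $A$ as above;*

*(ii) each $N(A)$ satisfies (3);*

*(iii) $\bar N((\lambda,\infty))\le7\{V_\ell(\lambda)+1\}$ for all $\lambda\ge0$.*

Proof: Call a pair $(i,j)$ close if $\rho_{ij}>1-\Lambda^{-2}$. For a close pair, let $\xi_{ij}$ be whichever of $u_i,u_j$ has the smaller mean, taking $u_i$ in case of a tie. For any other pair let $\xi_{ij}=\min(u_i,u_j)$. Define

$$N(A)=\sum_{i,j}c_{ij}I(\xi_{ij}\in A),\qquad c_{ij}=\frac{\omega_i\omega_j\rho_{ij}^2(1+\rho_{ij})}{16\Lambda^2}\ge0 .$$

Each $\xi_{ij}$ has a continuous distribution, and $\sum c_{ij}\le n$ by (4).

(i) Put $h_i=I(u_i\in A)$. Then

$$\operatorname{tr}J_A^2=\sum_{i,j}\omega_i\omega_j\rho_{ij}^2h_ih_j,\qquad
\sum_{i,j}\omega_i\omega_j\rho_{ij}^3h_ih_j=\Big\|\sum_i\omega_ih_i\phi_i^{\otimes3}\Big\|^2\ge0 .$$

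Add these two sums and use $h_ih_j\le I(\xi_{ij}\in A)$.

(ii) Discard the pairs with $c_{ij}=0$, which include those with $\rho_{ij}=-1$. For a close pair let $P_{ij}$ project onto the atom that defines $\xi_{ij}$. For any other pair let it project onto the span of $\phi_i$ and $\phi_j$. Thus $\xi_{ij}$ depends only on $P_{ij}\epsilon$. On that span, $\phi_i\phi_i'+\phi_j\phi_j'$ has eigenvalues $1\pm\rho_{ij}$. For a pair that is not close, $(1+\rho_{ij})/(1-|\rho_{ij}|)\le2\Lambda^2$. Hence both kinds of pairs satisfy

$$(1+\rho_{ij})P_{ij}\preceq2\Lambda^2(\phi_i\phi_i'+\phi_j\phi_j').$$

By (4), $\sum_j\omega_j\rho_{ij}^2\le2$. Therefore

$$\sum_{i,j}c_{ij}P_{ij}\preceq\frac14\sum_i\omega_i\Big(\sum_j\omega_j\rho_{ij}^2\Big)\phi_i\phi_i'\preceq I_n,$$

and (G3) applies.

(iii) We claim that every pair satisfies

$$P\{\xi_{ij}>\lambda\}\le7P\{u_i>\lambda,\ u_j>\lambda\}+1/n .$$

Only close pairs need an argument. By symmetry suppose $\xi_{ij}=u_i$, so that $a_i\ge a_j$ in the notation of Lemma 1. If $a_i>\Lambda$, the left side is at most $1/n$. Otherwise apply (6) with $t=\rho_{ij}$. Given $z_i>a_i$, it yields $z_j>a_i\ge a_j$ with probability at least $1/7$. This proves the claim. Summing over pairs and using Lemma 1,

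$$16\Lambda^2\bar N((\lambda,\infty))\le14E\operatorname{tr}J_\lambda^2+8\le98\Lambda^2V_\ell(\lambda)+64 . \qquad □$$

The next proof uses the Gaussian change of variables formula, a standard route to exponential bounds for divergences (Ramer, 1974; Üstünel and Zakai, 2000).

**Lemma 3** *For every interval $A$ as above, every positive $b\ge\bar N(A)$ and every $x\ge1$,*

$$P\big\{|D(A)|>C(\Lambda\sqrt{bx}+x),\ N(A)\le b\big\}\le3e^{-x}.$$

Proof: Regard $U=F_A-EF_A$ as a function of $\epsilon$. It is 1-Lipschitz, so for $|s|\le1/2$ the map $z\mapsto z-sU(z)$ is a bi-Lipschitz bijection of $\mathbb R^n$. Changing variables in the integral of the Gaussian density gives

$$E\big[\exp\{s\epsilon'U-s^2\|U\|^2/2\}\det(I_n-sJ_A)\big]=1 .$$

Since $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$, we obtain

$$E\exp\{sD(A)-s^2Q\}\le1,\qquad Q=\|U\|^2+\operatorname{tr}J_A^2.$$

For $\beta>0$, Markov's inequality with $s=\pm\min\{1/2,\sqrt{x/\beta}\}$ yields

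$$P\{|D(A)|>2\sqrt{\beta x}+2x,\ Q\le\beta\}\le2e^{-x}.$$

By (G1) and Lemma 2(i), $E\|U\|^2\le E\operatorname{tr}J_A^2\le16\Lambda^2b$. Thus $\|U\|\le4\Lambda\sqrt b+\sqrt{2x}$ outside an event of probability at most $e^{-x}$. If also $N(A)\le b$, then $Q\le48\Lambda^2b+4x$. Take this number as $\beta$. □

**Lemma 4** *Let $D_\ell^*(\lambda)=\sup_{t\ge\lambda}|D(t)|$ and $Y_\ell=\sup_{\lambda\ge0}\{D_\ell^*(\lambda)-\alpha V_\ell(\lambda)\}_+$. Then $(EY_\ell^p)^{1/p}\le Cp^2\nu/\alpha$ for all $p\ge1$.*

Proof: For $r=2^k$, $k\ge0$, define

$$\lambda_r=\inf\{\lambda\ge0:\bar N((\lambda,\infty))\le r\},\qquad M_r=D_\ell^*(\lambda_r).$$

We first prove that

$$P\{M_r>C(\sqrt{\nu r}+\nu)x\}\le Ce^{-x},\qquad x\ge1. \tag{7}$$

*Coarse intervals.* For $j=0,\dots,2k$, divide $(\lambda_r,\infty]$ into $2^j$ intervals of equal $\bar N$-measure, with successive partitions nested. Put $x_j=x+2j$. Apply (3), and Lemma 3 with $b=2r2^{-j}+x_j$ and $x_j$ in place of $x$. Each interval $A$ of generation $j$ then satisfies

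$$|D(A)|\le C\Lambda(\sqrt{r2^{-j}}+1)x_j$$

except with probability $4e^{-x_j}$. The total exceptional probability is at most $Ce^{-x}$. If $a$ is a left endpoint of the last partition, then $(a,\infty]$ is a disjoint union of at most one interval from each generation. Hence, at all these endpoints,

$$|D(a)|\le C\Lambda x\{\sqrt r+(k+1)^2\}\le C\sqrt{\nu r}\,x .$$

*Fine intervals.* The last partition has $r^2$ intervals, each of $\bar N$-measure at most $1/r$. The first inequality in (3), with $e^s=1+r$, gives

$$P\{N(A)>2+2x\}\le e(1+r)^{-2-2x}$$

for each of them. Thus all of them have $N(A)\le4x$, except with probability at most $e\,4^{-x}$.

Each grid point $g\in\mathcal G$ above $\lambda_r$ lies in one of these intervals, say with left endpoint $a$. Apply Lemma 3 to $(a,g]$, with $b=4x$ and with $x+\log|\mathcal G|\le C\nu x$ in place of $x$. A union bound gives $|D((a,g])|\le C\nu x$ for all such $g$, except with probability $Ce^{-x}$. The bound in (7) now holds at $\lambda_r$ and at every larger grid point.

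*Remaining thresholds.* We work on $\Omega$. Any $\lambda\in[\lambda_r,B]$ lies between two of these points, $g_1\le\lambda\le g_2$, with $g_2-g_1\le1/n$. On this range $\epsilon'(F_\lambda-EF_\lambda)$ varies by at most $4\|\epsilon\|/\sqrt n\le12x$, and $\operatorname{tr}J_\lambda$ is nonincreasing. Consequently

$$D(g_1)-12x\le D(\lambda)\le D(g_2)+12x .$$

For $\lambda>B$, both $F_\lambda$ and $J_\lambda$ vanish, and (5) gives $|D(\lambda)|\le6x$. This proves (7).

Given $\lambda$, let $r$ be the least power of two with $r\ge7\{V_\ell(\lambda)+1\}$. Lemma 2(iii) gives $\lambda\ge\lambda_r$, and also $V_\ell(\lambda)\ge r/14-1$. Therefore

$$Y_\ell\le1+\sup_r(M_r-\alpha r/14)_+.$$

Let $r_0$ be the least power of two with $r_0\ge\nu/\alpha^2$. For $r\le r_0$ we have $M_r\le M_{r_0}$. For $r=2^hr_0$, $h\ge0$, use (7) with $x+h$ in place of $x$. With probability at least $1-Ce^{-x}$,

$$Y_\ell\le\frac{C\nu x}{\alpha}+\frac{\nu}{\alpha}\sup_{h\ge0}\big\{C2^{h/2}(x+h)-2^h/14\big\}_+\le\frac{C\nu x^2}{\alpha}.$$

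Integration of this tail bound proves the lemma. □

**Lemma 5** *With probability at least $1-Ce^{-x}$, all admissible $\delta$ satisfy*

$$2|X(\delta)|+|L(\delta)-R(\delta)|\le\alpha R(\delta)+CH. \tag{8}$$

*If Assumption 3 holds and $H\le n$, then with probability at least $1-Ce^{-x}$ all $\delta\in\mathcal D$ satisfy*

$$df(\delta)\le C_K\,n^{2/5}\{R(\delta)+H\}^{3/5}. \tag{9}$$

Proof: Direct integration shows that

$$\Delta^D(d,\delta)=2\Delta^S(d,\delta)-\int_1^\infty2t^{-3}\Delta^S(d,t\delta)\,dt,$$

and the same identity links $\dot\Delta^D$ to $\dot\Delta^S$. The mixing measure has total variation 3. Put $b_\delta=E\hat f_\delta-f$. For either rule in each subband, Lemma 1 gives

$$|X(\delta)|\le|\epsilon'b_\delta|+3\sum_\ell D_\ell^*(\delta_\ell)\le|\epsilon'b_\delta|+3\alpha R(\delta)+3\sum_\ell Y_\ell .$$

By Lemma 4, Minkowski's inequality, and Markov's inequality with $p=x$, we have $\sum_\ell Y_\ell\le CH$ except with probability $e^{-x}$. No independence between subbands is used.

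There are at most $(|\mathcal G|+1)^q\le\exp(Cq\nu x)$ rounded vectors $\bar\delta$. For each of them, $\epsilon'b_{\bar\delta}$ is centered normal with variance at most $R(\bar\delta)$. Also, $\sqrt{L(\bar\delta)}$ is 2-Lipschitz in $\epsilon$, so by (G1) its mean is within 2 of $\sqrt{R(\bar\delta)}$. Combine (G1), a union bound and (5). With probability at least $1-Ce^{-x}$, all admissible $\delta$ satisfy

$$|\epsilon'b_\delta|\le C\{\sqrt{R(\delta)}+1\}\sqrt{q\nu x}+6x,\qquad
\big|\sqrt{L(\delta)}-\sqrt{R(\delta)}\big|\le C\sqrt{q\nu x}.$$

Since $2\sqrt{Rq\nu x}\le\alpha R+H$, inequality (8) follows after dividing $\alpha$ by a constant.

For (9), apply (3) to $\operatorname{tr}J_{\bar\delta}=\sum\omega_iI(|w_i|>\bar\delta_{\ell(i)})$, where the sum is over the original atoms in use. A union bound shows that, with probability at least $1-Ce^{-x}$, all $\delta\in\mathcal D$ satisfy

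$$df(\delta)\le2\operatorname{tr}J_{\bar\delta}\le4E\operatorname{tr}J_{\bar\delta}+Cq\nu x .$$

Put $s=\{R(\bar\delta)+1\}/n$. If $s<1$, Lemma 1 with $\Lambda^2=2\log(e/s)$ gives

$$E\operatorname{tr}J_{\bar\delta}^2\le Cns\log(e/s)\le Cns^{9/10}.$$

Assumption 3 and Jensen's inequality then give $E\operatorname{tr}J_{\bar\delta}\le C_Kns^{3/5}$. This last bound is trivial if $s\ge1$. Finally, $R(\bar\delta)\le2R(\delta)+8/n$ by (5), and $q\nu x\le H\le n^{2/5}H^{3/5}$. This proves (9). □

**Proof of the GCV Theorem:** We may assume $\alpha\le1/8$, and the hypotheses give $x^2\le H\le n$. Work on the event where (8) holds and $|\|\epsilon\|^2-n|\le4x\sqrt n$. Write $t=df(\delta)/n\in[0,2]$. By (8),

$$df\le\|\epsilon\|\sqrt L+|X|\le C\sqrt{n(R+H)}+C(R+H).$$

Together with $df\le2n$, this gives

$$nt^2\le C(R+H). \tag{10}$$

Let $G=n\,GCV-\|\epsilon\|^2$ and $G^\circ=n\,GCV^\circ-\|\epsilon\|^2$. From $\|y-\hat f_\delta\|^2=\|\epsilon\|^2+L-2X-2nt$ we obtain

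$$\begin{aligned}
(1-2t)\,G^\circ&=L-2X+2t(\|\epsilon\|^2-n),\\
(1-t)^2\,G&=L-2X-nt^2+(2t-t^2)(\|\epsilon\|^2-n).
\end{aligned} \tag{11}$$

By (10), the last term on each line is at most $Cx\sqrt{R+H}\le\alpha R+CH$ in absolute value. Hence

$$|(1-2t)G^\circ-R|\le2\alpha R+CH,\qquad |(1-t)^2G-(R-nt^2)|\le2\alpha R+CH. \tag{12}$$

Let $\delta^*$ minimize $R$ over $\mathcal D$, and put $t^*=df(\delta^*)/n$. If $c$ is small enough, (10) gives $t^*\le1/4$ in part (a) and $t^*\le\kappa$ in part (b). Thus $\delta^*$ belongs to the search set.

(a) By (12),

$$G^\circ(\hat\delta^\circ)\le G^\circ(\delta^*)\le(1+4t^*)\{(1+2\alpha)R^*+CH\}.$$

The right side is positive, and $0<1-2t\le1$ at $\hat\delta^\circ$. Using (12) again,

$$(1-2\alpha)R(\hat\delta^\circ)\le(1+4t^*)(1+2\alpha)R^*+CH.$$

By (10), $t^*R^*\le C(R^*+H)^{3/2}n^{-1/2}\le C\{(r^*)^{1/2}R^*+H\}$. Finally, (8) implies

$$L(\delta)\le(1+\alpha)R(\delta)+CH,\qquad L^*\ge(1-\alpha)R^*-CH. \tag{13}$$

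These bounds prove (a).

(b) Suppose that (9) also holds, and put $\hat t=df(\hat\delta)/n$. For $0\le t\le1/2$,

$$\frac{R-nt^2}{(1-t)^2}-R\le\frac{2Rt-nt^2}{(1-t)^2}\le\frac{4R^2}{n}.$$

The comparison $G(\hat\delta)\le G(\delta^*)$ and (12) therefore give

$$(1-2\alpha)R(\hat\delta)\le(1+8\alpha+4r^*)R^*+CH+n\hat t^{\,2}. \tag{14}$$

Put $W=R(\hat\delta)+H$. By (9), $n\hat t^{\,2}\le C_KW^{6/5}n^{-1/5}$. Also $n\hat t^{\,2}\le\kappa^2n$. The geometric mean of these two bounds, with exponents $5/6$ and $1/6$, is $C_K\kappa^{1/3}W$. Choose $\kappa_0$ so that this is at most $W/4$. Then (14) yields $W\le C(R^*+H)$, and hence

$$n\hat t^{\,2}\le C_K\{(r^*)^{1/5}R^*+H\}.$$

Substituting in (14) and using (13) proves (b).

(c) Under Assumption 1, $\nu=O(\log n)$. By Assumption 2 we can let $\alpha\to0$ and $x\to\infty$ so slowly that $H=o(R^*)$. Parts (a) and (b), with (13), give convergence in probability. Under the additional condition we can take $x=2\log\log n$. The exceptional probabilities are then summable along powers of two, and the Borel-Cantelli lemma applies. □

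**Proof of Theorem 2:** We have $SURE-(\|\epsilon\|^2-n)=L-2X$, so the first assertion is (8). For the second, take $\alpha\le1/2$. By (8), a minimizer of $SURE$ satisfies $(1-\alpha)R\le(1+\alpha)R^*+CH$. Now apply (13), which uses only (8), and divide $\alpha$ by a constant. □

**3.3. Cycle spinning in one or higher dimensions.** Suppose that the data lie on a regular grid in $[0,1]^p$, with $n=2^{p(m+1)}$. Consider the periodic tensor product wavelet basis generated by a finite orthonormal filter. Its transfer functions $m_0,m_1$ are trigonometric polynomials with $|m_0|^2+|m_1|^2=1$ and $m_0(0)=|m_1(\pi)|=1$ (Daubechies, 1992).

Averaging the thresholding estimator over all $n$ circular shifts gives an estimator of the form (2). At each level $\ell=0,\dots,m$ there are $2^p-1$ subbands, one for each orientation. Each consists of the $n$ shifts of one vector, with weight $2^{p\ell}/n$. Together with the normalized constant vector, of weight one, these subbands form a tight frame. In Sections 3.3 and 3.4, constants may depend on the filters and on $p$.

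**Lemma 6** *This frame satisfies Assumption 3, with $K$ depending only on the filter and on $p$.*

Proof: Put $\hat\varphi(\zeta)=\prod_{h\ge1}m_0(2^{-h}\zeta)$ and $\hat\psi(\zeta)=m_1(\zeta/2)\hat\varphi(\zeta/2)$. Both are nonzero entire functions. Hence both are bounded away from zero on some interval $\mathcal J\subset(0,2\pi)$.

Consider the one dimensional scaling and wavelet vectors of level $\ell$, expanded in the orthonormal discrete Fourier basis. Up to phases, their coefficients at integer frequency $k$ are $2^{-\ell/2}$ times finite truncations of these products at $\zeta=2\pi2^{-\ell}k$. Since $|m_0|\le1$, the squared moduli are at least

$$2^{-\ell}|\hat\varphi(2\pi2^{-\ell}k)|^2\quad\text{and}\quad2^{-\ell}|\hat\psi(2\pi2^{-\ell}k)|^2, \tag{15}$$

respectively. Let $P_\ell$ be the projection in $\mathbb C^n$ onto the frequencies with $2\pi2^{-\ell}k\in\mathcal J^p$. Its rank is at most $2^{p\ell}$. By (15), there is a constant $\ell_0$ such that every atom of level $\ell\ge\ell_0$ has $\|P_\ell\psi_i\|^2\ge c$.

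Let $M$ be as in Assumption 3, let $M_\ell$ be its part from level $\ell$, and put $T=\operatorname{tr}M^2$. Then $\operatorname{tr}M_\ell^2\le T$. For $\ell\ge\ell_0$,

$$c\operatorname{tr}M_\ell\le\operatorname{tr}(P_\ell M_\ell)\le(2^{p\ell}T)^{1/2}.$$

Keeping only the terms with $i=j$ in the expansion of $\operatorname{tr}M_\ell^2$ also gives $\operatorname{tr}M_\ell\le nT2^{-p\ell}$. The constant vector and the levels below $\ell_0$ have bounded total weight. Thus

$$\operatorname{tr}M\le C+C\sum_\ell\min\{(2^{p\ell}T)^{1/2},\ nT2^{-p\ell}\}\le C(1+n^{1/3}T^{2/3}),$$

since the two geometric sequences cross at $2^{p\ell}=n^{2/3}T^{1/3}$. □

**3.4. Joint selection of the thresholds, the primary resolution level and the wavelet.** Fix a finite list of filters as above, for example the Symmlets with 4 to 10 vanishing moments. A candidate in $\mathcal D$ consists of

- a filter from the list;
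- a primary resolution level $j$ with $2^{pj}\ge\log^3n$;
- a threshold in $[0,\infty]$ for each orientation at each level $\ell\ge j$.

The constant vector and the levels below $j$ receive threshold zero. This is the translation invariant version of the selection problem in Sections 3.3-3.5 of Lu, Huang and Lin (2003).

**Theorem 3** *Let $f$ be sampled from a fixed Riemann integrable function on $[0,1]^p$, and let $\sigma>0$ be fixed. For cycle spinning with either rule and with the candidates above,*

$$\frac{L(\hat\delta^\circ)}{L^*}\to1\quad\text{and}\quad\frac{L(\hat\delta)}{L^*}\to1\qquad a.s.,$$

*where $\kappa$ is fixed in $(0,\kappa_0]$ and $\kappa_0$ depends only on the filters and on $p$.*

Proof: The function is bounded, so Assumption 1 holds. Lemma 6 gives Assumption 3, and $q=O(\log n)$. By Theorem 1(c), it remains to show that $c\sigma^2\log^3n\le R^*=o(n)$.

Let $\Pi_j$ be the average over all shifts of the projection onto the scaling space of level $j$. It is the sum of the matrices $S_\ell$ that are assigned threshold zero above, and its trace is $2^{pj}$. It is diagonal in the Fourier basis. By (15), its eigenvalue at frequency $(k_1,\dots,k_p)$ lies between $\prod_{h=1}^p|\hat\varphi(2\pi2^{-j}k_h)|^2$ and 1. As $\hat\varphi$ is continuous and $\hat\varphi(0)=1$, we have $\operatorname{tr}\Pi_j^2\ge c2^{pj}$. The Jacobian of a candidate dominates its matrix $\Pi_j$, so (G2) gives

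$$R(\delta)\ge\sigma^2\operatorname{tr}\Pi_j^2\ge c\sigma^2\log^3n.$$

For the upper bound take $j=\lfloor m/2\rfloor$, with infinite thresholds at all levels $\ell\ge j$. The estimator is $\Pi_jy$, and its total variance is at most $\sigma^22^{pj}=o(n)$. The eigenvalue of $\Pi_j$ at any fixed frequency tends to one. Hence $\|(I_n-\Pi_j)g\|^2=o(n)$ for the samples of any trigonometric polynomial $g$. By Riemann integrability,

$$\limsup_{n\to\infty}n^{-1}\|(I_n-\Pi_j)f\|^2\le\int(f-g)^2 .$$

The right side can be made arbitrarily small, so $R^*=o(n)$. □

## 4. Examples and discussions

**4.1. The order $q\log n$ is needed.** The first condition in Assumption 2 cannot be weakened, even for orthonormal atoms.

**Proposition 1** *Let $2\le q\le n^{1/4}$, and let $d_n$ be positive integers with $d_n=O(q\log n)$. For either rule there are problems with $f=0$, $\sigma=1$, orthonormal atoms of weight one and $R^*=d_n$, in which the ratio of the selected loss to $L^*$ does not tend to one in probability. This holds for each of $SURE$, $GCV^\circ$ and $GCV$ with fixed $\kappa$.*

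Proof: The first subband has $d_n$ atoms and threshold zero. Each of the other subbands has $k=\lfloor(n-d_n)/(q-1)\rfloor$ atoms and a threshold in $\{\lambda,\infty\}$, where $kP\{|Z|>\lambda\}=\lambda^4$. Then $\lambda^2\sim2\log k$, so $\lambda^2\ge\log n$ for large $n$. Infinite thresholds are optimal, and thus $R^*=EL^*=d_n$.

Let $U_\ell$ and $L_\ell$ be the changes in $SURE$ and in the loss when $\delta_\ell$ is lowered from $\infty$ to $\lambda$. They are sums of $k$ independent copies of $\Delta^2-2Z\Delta+2\dot\Delta$ and of $\Delta^2$, respectively, with the rule evaluated at $(Z,\lambda)$. Both terms vanish unless $|Z|>\lambda$.

Given $|Z|>\lambda$, the variable $\lambda(|Z|-\lambda)$ has density proportional to $\exp\{-s-s^2/(2\lambda^2)\}$ on $s>0$. It converges, with all moments, to a standard exponential variable $\tau$. Put $a=1$ for soft thresholding and $a=2$ for BLUPWAVE. Conditionally on $|Z|>\lambda$, and again with all moments,

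$$\lambda|\Delta|\Rightarrow a\tau,\qquad \Delta^2-2Z\Delta+2\dot\Delta\Rightarrow2a(1-\tau).$$

Stein's identity gives $EU_\ell=EL_\ell$. Chebyshev's inequality and Lyapunov's theorem now show that

$$L_\ell/\lambda^2\to2a^2\ \text{ in probability},\qquad U_\ell/\lambda^2\Rightarrow N(2a^2,4a^2).$$

Thus $P\{U_\ell<-1,\ L_\ell>\lambda^2\}\to P\{Z>a\}>0.02$. For large $n$, with probability at least $0.01$, this event occurs in at least $0.01(q-1)$ subbands.

Uniformly over the candidates, $df$ and $|L-2X|$ are $O_P(q\log^2n)=o_P(\sqrt n)$. The bounds on $df$ are therefore inactive with probability tending to one. By (11), both $G$ and $G^\circ$ equal $L-2X+o_P(1)$ uniformly. Hence, with probability tending to one, all three criteria choose $\lambda$ in every subband with $U_\ell<-1$.

Finally, $L^*\le200d_n$ with probability at least $0.995$. With probability at least $0.005-o(1)$, the loss ratio therefore exceeds $1+c\,q\log n/d_n$, which is bounded away from one. □

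**4.2. The degrees of freedom must be bounded.** Take $f=0$, an orthonormal basis, and BLUPWAVE with one threshold. For $0<\delta<\min_i|w_i|$,

$$GCV(\delta)=\frac{n}{\sum_iw_i^{-2}}\le n\min_iw_i^2=O_P(\sigma^2/n).$$

Since $0\le df\le2n$, every fit satisfies $GCV\ge\|y-\hat f_\delta\|^2/n$. A fit with loss $o(n\sigma^2)$ therefore has score at least $\sigma^2\{1-o_P(1)\}$, and unrestricted minimization cannot select it. The behavior of GCV near zero is discussed by Jansen (2015).

## 5. Concluding discussion

For BLUPWAVE and soft thresholding in Gaussian white noise, redundancy does not raise the order of the optimal risk needed for efficient threshold selection. The order $\sigma^2q\log n$ is required in an orthonormal basis. For polynomially bounded signal to noise ratios it suffices in every tight frame, with SURE when the variance is known, and with Rice's score when it is unknown and $R^*=o(n\sigma^2)$. The benchmark is the realized error of the best reconstruction in the frame, so the selected estimator retains whatever is gained by averaging over shifts or bases.

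Several questions remain. For ordinary GCV we needed Assumption 3 and a small constant $\kappa_0$, which we have not evaluated. The theorems concern global minimizers, and they do not show that coordinatewise descent finds one. The proofs also rely on normal errors and on continuity of the rule, so they do not cover other error distributions or hard thresholding.
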